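\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{pro}{Problem}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathscr G}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bk}{\mathbf k}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\esssup}{ess\,sup}
\allowdisplaybreaks

\title{Partial Information Near-Optimal Control of Forward-Backward Stochastic Systems: Sharp Error Orders, and Nonconvex Control Domains under a Range Condition}
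\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\eps$-optimal controls of partially observed forward-backward stochastic systems whose data have bounded Lipschitz first derivatives. For a convex control domain, Meng, Shi and Tang obtained a local necessary condition with error $\eps^{1/2}$ in $L^1$. We prove a global near-minimum condition of the same order for an arbitrary control domain, with controlled diffusion and nonlinear dependence on $z$. The main hypotheses are that the data do not depend explicitly on the unobserved noise, and that the control changes the bounded diffusion coefficient only within the range of that noise. No second-order adjoint equation is used. Without the range condition, the error need not tend to zero, even for smooth data. The order $\eps^{1/2}$ holds in $L^{4/3}$, both for the global condition and, under the original hypotheses, for the local one. Neither $1/2$ nor $4/3$ can be increased.
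\end{abstract}

\noindent\textbf{Keywords} Near-Optimal Control, Forward-Backward Stochastic Differential Equation, Partial Information, Nonconvex Control Domain

\section{Introduction}

A stochastic control problem may have no minimizer, especially when the control domain is not convex. Controls whose cost is within $\eps$ of the infimum always exist, and they are what numerical methods aim to produce. It is therefore natural to ask how much of the maximum principle survives for them, and with what error.

Early results are due to Elliott and Kohlmann \cite{EK}. For forward systems with controlled diffusion and a general control domain, Zhou \cite{Zhou} showed that every $\eps$-optimal control satisfies Peng's condition \cite{Peng} up to an error of any order below $1/3$. Meng and Shen \cite{MS} reached the order $1/3$. A related uniform estimate for spike variations was proved by Ji and Xu \cite{JX}. For forward-backward systems, the papers \cite{BKM,HLW,LW} assume that the diffusion is not controlled, and \cite{HHLW} assumes that the domain is convex. The case with neither restriction was raised in \cite{HLW}. Zhang, Huang and Li \cite{ZHL} treated it, with any order below $1/3$, for linear systems whose generator and cost do not contain $z$.

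Under partial information, maximum principles for exactly optimal controls were given by Tang \cite{Tang} for forward systems, and by Wang, Wu and Xiong \cite{WWX} and Meng, Shi and Tang \cite{MST2} for forward-backward systems. Global versions for forward-backward systems are due to Hu \cite{Hu} under full information and to Zheng and Shi \cite{ZS} under partial information. The work closest to ours is that of Meng, Shi and Tang \cite{MST}. For a convex compact domain and $C^2$ data with bounded derivatives, their Theorem 3.1 states that an $\eps$-optimal control $u$ satisfies
\begin{equation}\label{old}
\E^u\int_0^T\ip{H_u(t)}{v(t)-u(t)}\,dt\ge -C\eps^{1/2}\quad\text{for every admissible }v.
\end{equation}

We improve this theorem as follows. The basic regularity required is that the first derivatives of the data be bounded and Lipschitz (Assumption \ref{A1}).
\begin{enumerate}
\item We remove convexity of the domain and differentiability in the control, and obtain a \emph{global} near-minimum condition of order $\eps^{1/2}$. Both diffusion coefficients and the observation may be controlled, and the generator and the cost may be nonlinear in $(y,z)$. For this we need the range condition of Assumption \ref{A3}. It holds, for example, if the data are deterministic and the coefficient of the unobserved noise is bounded and uniformly nondegenerate.
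\item Inequality \eqref{old} is an $L^1$ bound on a pointwise gap. We bound this gap by $C\eps^{1/2}$ in $L^{4/3}$ under the hypotheses of \cite{MST}, and do the same for the global gap under the range condition. In both cases the best order in $L^a$, $1\le a\le2$, is exactly $\min\{1/2,\,2/a-1\}$.
\item The range condition cannot be dropped. Whenever a diffusion coefficient depending only on the control violates it, we can adjoin two noise-free coordinates and choose smooth data for which the global error does not tend to zero.
\end{enumerate}
For forward systems with $C^2$ data and no observation drift, our global condition is the conditional form of Peng's (Remark \ref{peng}). Thus the range condition gives the order $1/2$ in place of $1/3$. It excludes fully observed systems with controlled diffusion, so our theorem does not contain those of \cite{Zhou,MS}.

We do not use Ekeland's principle. Rapid switching between two controls creates additional noise. Under the range condition this noise can be absorbed into the unobserved Brownian motion, and the limit system depends smoothly on the switching density. The switching itself is the classical chattering construction \cite{ENJ}, and the shift of $z$ in our Hamiltonian corresponds to the one found by Hu \cite{Hu}. The use of a single adjoint for a controlled diffusion has a precedent in the approach to forward problems through the filtering equation \cite{Ben}; see also \cite{EY}.

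Section 2 states the problem and the assumptions. Section 3 contains the necessary conditions and the two sharpness theorems. Section 4 concludes.

\section{Formulation of Problem}

Let $B=(W,Y)$ be a Brownian motion of dimension $d=d_1+d_2$ on $(\Omega,\F,\PP)$ over $[0,T]$. Let $(\F_t)$ and $(\F^Y_t)$ be the augmented filtrations of $B$ and $Y$. The controller's information is a filtration $\G_t\subset\F^Y_t$ satisfying the usual conditions. In \cite{MST}, $d_1=d_2=1$ and $\G=\F^Y$.

A matrix with $d$ columns is split as $z=(z_1,z_2)$ according to $(W,Y)$, and $\ip{z}{z'}=\operatorname{tr}(z^\top z')$. For a process $X$ put $X^*=\sup_t|X(t)|$ and $[X]=(\int_0^T|X|^2dt)^{1/2}$. We call a function \emph{regular} in some of its variables if its first derivatives in those variables exist and are bounded and Lipschitz in them, uniformly in the remaining variables. The function itself need not be bounded.

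\begin{definition}
Let $U$ be a nonempty Borel subset of a Euclidean space. The set $\A$ of admissible controls consists of all $\G$-progressive $U$-valued processes.
\end{definition}

The state $(x,y,z)\in\R^n\times\R^m\times\R^{m\times d}$ and the observation $Y$ satisfy
\begin{equation}\label{sys}
\left\{\begin{aligned}
dx&=b(t,x,u)\,dt+\sigma_1(t,x,u)\,dW+\sigma_2(t,x,u)\,dW^u,&x(0)&=x_0,\\
dy&=f(t,x,y,z,u)\,dt+z_1\,dW+z_2\,dW^u,&y(T)&=\phi(x(T)),\\
dY&=h(t,x,u)\,dt+dW^u.
\end{aligned}\right.
\end{equation}
The last line defines $W^u$. Let $d\rho^u=\rho^uh^\top dY$, $\rho^u(0)=1$, and $d\PP^u=\rho^u(T)\,d\PP$. Then $B^u=(W,W^u)$ is a $\PP^u$-Brownian motion. The cost is
\[
J(u)=\E^u\Big[\int_0^Tl(t,x,y,z,u)\,dt+\Phi(x(T))\Big]+\gamma(y(0)).
\]
The next assumption is in force throughout.

\begin{ass}\label{A1}
The maps $b,\sigma=(\sigma_1,\sigma_2),h,f,l$ are jointly measurable and $\F$-progressive, $\phi,\Phi$ are $\F_T$-measurable, and $\gamma$ is deterministic. Moreover:
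\begin{enumerate}
\item[(i)] all of them are regular in $(x,y,z)$;
\item[(ii)] $\sigma_2$, $h$ and the differences $g(\cdot,v)-g(\cdot,u)$, for $g=b,\sigma,f,l$ and $u,v\in U$, are uniformly bounded;
\item[(iii)] their values at $(x,y,z)=0$ are bounded, uniformly in $(t,u)$, by a random variable with moments of all orders.
\end{enumerate}
\end{ass}

The following two assumptions are alternatives.

\begin{ass}[Convex case]\label{A2}
$U$ is bounded and convex, and $b,\sigma,h,f,l$ are regular in $(x,y,z,u)$.
\end{ass}

\begin{ass}[Range condition]\label{A3}
The data depend on $\omega$ only through the path of $Y$, and $\sigma_1$ is bounded. There is a bounded, jointly measurable, $\F^Y$-progressive map $\kappa=(\kappa_1,\kappa_2)$ with values in $\R^{d_1\times d}$, regular in $x$ and zero for $v=u$, such that
\begin{equation}\label{range}
\sigma(t,x,v)-\sigma(t,x,u)=\sigma_1(t,x,u)\,\kappa(t,x,u,v),\qquad u,v\in U.
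\end{equation}
\end{ass}

\begin{rmk}
The setting of \cite{MST} is covered by Assumptions \ref{A1} and \ref{A2}; item (iii) spells out the integrability used there. If $\sigma_1$ is bounded and $\sigma_1\sigma_1^\top\ge cI$ with $c>0$, then \eqref{range} holds with
$\kappa=\big(\sigma_1^\top(\sigma_1\sigma_1^\top)^{-1}\big)(u)\,(\sigma(v)-\sigma(u))$.
Degenerate systems are also allowed. For instance, if $\sigma$ is not controlled, take $\kappa=0$.
\end{rmk}

It is convenient to treat the cost as one more backward component. Let $dr=-l\,dt+R\,dB^u$, $r(T)=\Phi(x(T))$, and put
\[
\by=\binom yr,\quad \bz=\binom zR,\quad \psi=\binom\phi\Phi,\quad
\tilde b=b-\sigma_2h,\quad \tilde F=\binom f{-l}-\bz_2h,\quad \Gamma(\by)=\gamma(y)+r.
\]
Then \eqref{sys} and the cost take the strong form
\begin{equation}\label{strong}
\begin{gathered}
dx=\tilde b(t,x,u)\,dt+\sigma(t,x,u)\,dB,\qquad d\by=\tilde F(t,x,\by,\bz,u)\,dt+\bz\,dB,\\
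x(0)=x_0,\qquad \by(T)=\psi(x(T)),\qquad J(u)=\Gamma(\by(0)).
\end{gathered}
\end{equation}

\begin{pro}
Find $V=\inf_{u\in\A}J(u)$ subject to \eqref{strong}.
\end{pro}

\begin{definition}
For $\eps\ge0$, a control $u\in\A$ is $\eps$-optimal if $J(u)\le V+\eps$.
\end{definition}

We use the usual $L^a$ estimates for Lipschitz SDEs and the following two known results.

\begin{lemma}[\cite{EPQ,BDHPS}]\label{bsde}
Let $a\ge2$. Let $g$ be progressive and uniformly Lipschitz in $(\mathcal Y,\mathcal Z)$, let $\vartheta$ be $\F_T$-measurable, and suppose $\Xi=|\vartheta|+\int_0^T|g(t,0,0)|dt\in L^a$. Then the equation $d\mathcal Y=g(t,\mathcal Y,\mathcal Z)dt+\mathcal Z\,dB$, $\mathcal Y(T)=\vartheta$, has a unique square-integrable solution, and $\E(\mathcal Y^*+[\mathcal Z])^a\le C\,\E\,\Xi^a$.
\end{lemma}

The same holds for $(\PP^u,B^u)$, because $B^u$ has the martingale representation property in $(\F_t)$ under $\PP^u$.

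\begin{lemma}[{\cite[Theorem 7.1.4]{EtK}}]\label{clt}
If continuous local martingales $B^j$ start at zero and $\langle B^j\rangle_t\to tI$ in probability for each $t$, then $B^j$ converges in law to a Brownian motion.
\end{lemma}

\section{Main Results}

Fix $u\in\A$ and its solution $(x,\by,\bz)$. We write $\|\cdot\|_a$ for the norm of $L^a(dt\otimes\PP^u)$ and $|\cdot|_a$ for that of $L^a(\PP^u)$. Constants $C$ never depend on the controls or on $\eps$.

We use the Hamiltonian and the adjoint equations of \cite{MST}:
\[
H=l+\ip pb+\ip q\sigma+\ip kf+\ip\nu h,
\]
\begin{equation}\label{adj}
\left\{\begin{aligned}
dk&=-H_y(t)\,dt-H_z(t)\,dB^u,&k(0)&=-\gamma_y(y(0)),\\
dp&=-H_x(t)\,dt+q\,dB^u,&p(T)&=\Phi_x(x(T))-\phi_x(x(T))^\top k(T).
\end{aligned}\right.
\end{equation}
Derivatives are taken with $\nu$ fixed, and are then evaluated along the trajectory with
$\nu=R_2^\top-\sigma_2^\top p-z_2^\top k$.
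Let $H(t;\zeta,v)$ be $H$ with $\zeta$ in place of $z$, $v$ in place of the control, and all other arguments, including $\nu$, frozen along the trajectory.

Under Assumption \ref{A2}, put $\Delta^{\rm loc}(t,v)=\ip{H_u(t)}{v-u(t)}$. Under Assumption \ref{A3}, with $\kappa=\kappa(t,x(t),u(t),v)$ and $\sigma_1=\sigma_1(t,x(t),u(t))$, put
\begin{equation}\label{Delta}
\begin{aligned}
\Delta(t,v)={}&H(t;z+z_1\kappa,v)-H(t;z,u(t))-\ip{H_z(t)}{z_1\kappa}\\
&+\tfrac12\ip{\sigma_1^\top q_1-z_1^\top H_{z_1}(t)}{\kappa\kappa^\top}.
\end{aligned}
\end{equation}
The \emph{global gap} and the \emph{local gap} are
\[
G(t)=\esssup_{v\in\A}\E^u[-\Delta(t,v(t))\mid\G_t],\qquad
G^{\rm loc}(t)=\esssup_{v\in\A}\E^u[-\Delta^{\rm loc}(t,v(t))\mid\G_t].
\]
Conditional expectations and essential suprema of processes are taken under $dt\otimes\PP^u$, with respect to the $\G$-progressive $\sigma$-field. The choice $v=u$ shows that both gaps are nonnegative.

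\begin{lemma}\label{mom}
For every $a\ge2$, the variables $x^*,\by^*,[\bz],k^*,p^*,[q]$ are bounded in $L^a(\PP)$ and in $L^a(\PP^u)$, uniformly in $u$. Under Assumption \ref{A3} we also have $\|\bz_1\|_a\le C_a$.
\end{lemma}

\begin{proof}
Since $h$ is bounded, $\rho^u(T)$ and its inverse have uniformly bounded moments of all orders. By H\"older's inequality we may work under either measure. Estimate $x$, $(\by,\bz)$, $k$ and $(p,q)$ in this order. The equation for $k$ is linear with bounded coefficients. The generator for $(p,q)$ is Lipschitz, and its value at zero is at most $C(1+|k|)(1+|\bz|)$. This proves the first assertion.

For the second we work under $\PP$ and use a reflection, in the spirit of the decoupling method of \cite{GY}. Fix $[s,s+\tau]$ and put $w=W(s+\tau)-W(s)$. Let $W'$ be $W$ with the sign of its increments reversed on this interval. Let $(x',\by')$ solve \eqref{strong} driven by $(W',Y)$. The reflection changes neither the data nor the control.

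As $\sigma_1$ is bounded, $(x-x')^*=O(\tau^{1/2})$ in every $L^a$. After $s+\tau$ the two noises have the same increments, and $|\tilde F_x|\le C(1+|\bz|)$. Hence Lemma \ref{bsde} gives $(\by-\by')(s+\tau)=O(\tau^{1/2})$ in every $L^a$. The reflection preserves Wiener measure, fixes $\F_s$ and changes the sign of $w$. Therefore
\[
Z_s^\tau:=\tau^{-1}\E[\by(s+\tau)w^\top\mid\F_s]=(2\tau)^{-1}\E[(\by-\by')(s+\tau)w^\top\mid\F_s]
\]
is bounded in $L^a$, uniformly in $s,\tau,u$. By the backward equation and the Cauchy--Schwarz inequality,
\[
\E\Big|Z_s^\tau-\tau^{-1}\E\Big[\int_s^{s+\tau}\bz_1dt\Bigm|\F_s\Big]\Big|^2\le d_1\,\E\int_s^{s+\tau}|\tilde F|^2dt.
\]
So the step processes formed by $Z_s^\tau$ on the grids of mesh $\tau=2^{-j}T$ converge to $\bz_1$ in $L^2(dt\otimes\PP)$. Fatou's lemma completes the proof.
\end{proof}

We next prove one expansion that covers all the perturbations needed below. Write $\xi=(x,\theta)\in\R^n\times[0,\frac12]$ and $\eta=(\by,\bz)$. Put $\Lambda(\bz)=1+|\bz|+|\bz_1|^2$ if Assumption \ref{A3} holds, and $\Lambda(\bz)=1+|\bz|$ otherwise.

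\begin{definition}
A \emph{variation} of $u$ is a triple of progressive maps $\beta(t,\xi)$, $\Sigma(t,\xi)$, $F(t,\xi,\eta)$ that equal $\tilde b,\sigma,\tilde F$ with control $u(t)$ when $\theta=0$. We require that $\beta,\Sigma$ be regular in $\xi$, and that $F$ be $C^1$ in $(\xi,\eta)$ with
\begin{equation}\label{var}
\begin{gathered}
|F_\eta|\le C,\qquad |F_\xi|\le C(1+|\bz|),\qquad |F_\xi(\xi',\eta)-F_\xi(\xi,\eta)|\le C\Lambda(\bz)|\xi'-\xi|,\\
|F_\eta(\xi',\eta')-F_\eta(\xi,\eta)|\le C\big(|\eta'-\eta|+\Lambda(\bz)^{1/2}|\xi'-\xi|\big).
\end{gathered}
\end{equation}
\end{definition}

For an $\F$-progressive process $\theta$ with values in $[0,\frac12]$, let $(x^\theta,\by^\theta,\bz^\theta)$ solve \eqref{strong} with coefficients $\beta,\Sigma,F$ evaluated at $\theta(t)$. Put $J^\theta=\Gamma(\by^\theta(0))$. With $\bk=\binom k{-1}$ and $h(t)=h(t,x(t),u(t))$, define
\[
\mathcal H(t,\xi,\eta)=\ip{p(t)}{\beta+\Sigma_2h(t)}+\ip{q(t)}{\Sigma}+\ip{\bk(t)}{F+\bz_2h(t)}.
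\]
Let $D(t)$ be the derivative $\mathcal H_\theta$ at $\theta=0$, along the trajectory of $u$.

\begin{lemma}\label{exp}
For every variation,
\[
\|D\|_2\le C,\qquad \Big|J^\theta-J(u)-\E^u\int_0^T\theta D\,dt\Big|\le C\|\theta\|_4^2 .
\]
The constant depends on the variation only through the bounds in its definition.
\end{lemma}

\begin{proof}
Put $K=|p|+|q|+|\bk|\Lambda(\bz)$. Then $|D|\le CK$, and $\|K\|_2\le C$ by Lemma \ref{mom}.

We work under $\PP^u$, where the perturbed drifts are $\beta+\Sigma_2h(t)$ and $F+\bz_2h(t)$. Let $\delta$ denote the perturbed quantity minus the unperturbed one, so that $\delta\xi=(\delta x,\theta)$. The SDE estimate gives $|\delta x^*|_4\le C\|\theta\|_4$, and hence $\|\delta\xi\|_4\le C\|\theta\|_4$. Lemma \ref{bsde} and H\"older's inequality give
\begin{equation}\label{stab}
|\delta\by^*|_3+\big|[\delta\bz]\big|_3\le C|\delta x^*|_4+C\big|1+[\bz]\big|_{12}\,\big|[\delta\xi]\big|_4\le C\|\theta\|_4 .
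\end{equation}
At $\theta=0$,
\begin{equation}\label{H0}
\mathcal H=l+\ip pb+\ip q\sigma+\ip kf+\ip{R_2^\top-\sigma_2^\top p-z_2^\top k}{h-h(t)} .
\end{equation}
Along the trajectory, the derivatives of \eqref{H0} in $x,y,z$ are $H_x,H_y,H_z$, and those in $r,R$ vanish. Also $\bk(0)=-\Gamma_\by(\by(0))$ and $p(T)=-\psi_x^\top\bk(T)$. As in \cite{MST2}, It\^o's formula for $\ip p{\delta x}+\ip\bk{\delta\by}$ yields
\[
\ip{\Gamma_\by}{\delta\by(0)}=\E^u\int_0^T\big(\delta\mathcal H-\ip{\mathcal H_x}{\delta x}-\ip{\mathcal H_\eta}{\delta\eta}\big)dt-\E^u\ip{\bk(T)}{\delta\psi-\psi_x\delta x(T)} .
\]
The stochastic integrals are martingales by the moment bounds. Expand first in $\eta$ at the perturbed value of $\xi$, and then in $\xi$. By \eqref{var}, the integrand differs from $\theta D$ by at most $C(K|\delta\xi|^2+|\bk||\delta\eta|^2)$. The total error is therefore at most
\[
C\Big(\|K\|_2\|\delta\xi\|_4^2+|\bk^*|_3\big|[\delta\eta]\big|_3^2+|\bk^*|_2|\delta x^*|_4^2+|\delta\by(0)|^2\Big).
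\]
Now apply \eqref{stab}.
\end{proof}

\begin{lemma}\label{inv}
Under Assumption \ref{A3}, $R_1=p^\top\sigma_1+k^\top z_1$ almost everywhere.
\end{lemma}

\begin{proof}
For a unit vector $e\in\R^{d_1}$ take the variation $\beta=\tilde b+\theta\sigma_1e$, $\Sigma=\sigma$, $F=\tilde F+\theta\bz_1e$. The perturbed system is \eqref{strong} driven by $B'=(W+\int_0^\cdot\theta e\,dt,\,Y)$. This is a Brownian motion under an equivalent measure. The data and the control depend only on $Y$, so by uniqueness the perturbed solution is the same functional of $B'$ as the original one is of $B$. In particular its deterministic initial value is the same, and $J^\theta=J(u)$.

Apply Lemma \ref{exp} to $\lambda\theta$ and let $\lambda\downarrow0$. We get $\E^u\int\theta D\,dt=0$ for every $\F$-progressive $\theta$ with values in $[0,\frac12]$. Hence $D=(p^\top\sigma_1+k^\top z_1-R_1)e$ vanishes.
\end{proof}

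We now construct the variation that describes rapid switching. Let Assumption \ref{A3} hold and fix $v\in\A$. Write $u^{[0]}=u$, $u^{[1]}=v$, $\kappa=\kappa(t,x,u(t),v(t))$ and $\sigma=\sigma(t,x,u(t))$. For $i=0,1$ define
\begin{gather*}
A^{[i]}=(I+i\kappa_1,\ (i-\theta)\kappa_2),\\
S=\big((1-\theta)A^{[0]}A^{[0]\top}+\theta A^{[1]}A^{[1]\top}\big)^{1/2}\exp\big(\tfrac\theta2(\kappa_1-\kappa_1^\top)\big),\qquad
M^{[i]}=\begin{pmatrix}S^{-1}A^{[i]}\\(0,\ I)\end{pmatrix}.
\end{gather*}
The matrix under the square root is at least $\frac12I$, and the exponential is orthogonal. Thus $S$, $S^{-1}$ and the $d\times d$ matrices $M^{[i]}$ are smooth functions of $(\kappa,\theta)$. They are bounded and regular in $\xi$. Put
\begin{equation}\label{rel}
\begin{gathered}
\beta^{[i]}=\tilde b(t,x,u^{[i]}),\qquad F^{[i]}=\tilde F(t,x,\by,\bz M^{[i]},u^{[i]}),\\
\beta=(1-\theta)\beta^{[0]}+\theta\beta^{[1]},\quad
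\Sigma=(\sigma_1S,\ \sigma_2+\theta\sigma_1\kappa_2),\quad
F=(1-\theta)F^{[0]}+\theta F^{[1]} .
\end{gathered}
\end{equation}
Direct multiplication and \eqref{range} give
\begin{equation}\label{alg}
\Sigma M^{[i]}=\sigma(t,x,u^{[i]}),\qquad (1-\theta)M^{[0]}M^{[0]\top}+\theta M^{[1]}M^{[1]\top}=I .
\end{equation}
In $\bz M^{[i]}=\bz_1S^{-1}A^{[i]}+(0,\bz_2)$, only the factor multiplying $\bz_1$ depends on $\xi$. By Assumption \ref{A1}, $|\beta^{[1]}-\beta^{[0]}|\le C$ and $|F^{[1]}-F^{[0]}|\le C(1+|\bz|)$. The chain rule now gives \eqref{var}. So \eqref{rel} is a variation, with bounds independent of $u$ and $v$.

\begin{lemma}\label{der}
For the variation \eqref{rel}, $D(t)=\Delta(t,v(t))$.
\end{lemma}

\begin{proof}
At $\theta=0$ we have $S=I$ and $S_\theta=\kappa_1+\frac12\kappa\kappa^\top$. With $\tilde\kappa=\kappa+(\frac12\kappa\kappa^\top,0)$, it follows that
\[
\Sigma_\theta=\sigma_1\tilde\kappa,\qquad M^{[0]}=I,\qquad \partial_\theta(\bz M^{[0]})=-\bz_1\tilde\kappa,\qquad \bz M^{[1]}=\bz+\bz_1\kappa .
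\]
Write $L=l+\ip kf$, and here let $\delta g=g(t,x,v)-g(t,x,u)$. The three terms of $D$ are
\begin{align*}
\ip p{\beta_\theta+(\Sigma_2)_\theta h(t)}&=\ip p{\delta b-(\sigma_2+\sigma_1\kappa_2)\delta h},\\
\ip q{\Sigma_\theta}&=\ip q{\delta\sigma}+\tfrac12\ip{\sigma_1^\top q_1}{\kappa\kappa^\top},\\
\ip\bk{F_\theta}&=L(z+z_1\kappa,v)-L(z,u)-\ip{H_z}{z_1\tilde\kappa}
+\big(R_2-k^\top z_2+(R_1-k^\top z_1)\kappa_2\big)\delta h .
\end{align*}
Their sum is $\Delta+(R_1-p^\top\sigma_1-k^\top z_1)\kappa_2\,\delta h$. Apply Lemma \ref{inv}.
\end{proof}

\begin{lemma}\label{chat}
Let Assumption \ref{A3} hold, and let $\theta$ be $\G$-progressive with values in $[0,\frac12]$. Put $\chi_j(t)=1_{\{jt-\lfloor jt\rfloor<\theta(t)\}}$ and $u^j=u^{[\chi_j]}\in\A$. Then $J(u^j)\to J^\theta$ for the variation \eqref{rel}. In particular, $J^\theta\ge V$.
\end{lemma}

\begin{proof}
We work under $\PP$, and evaluate all coefficients at $\theta(t)$. They are measurable functionals of $Y$. Path spaces carry the supremum norm.

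\emph{Step 1: two limit rules.} For each $\omega$, $\chi_j-\theta\to0$ weakly in $L^2(0,T)$. For a function $\theta$ with finitely many values this is periodic averaging. The general case follows by squeezing $\theta$ between two such functions.

Let $Z^j$ be a tight sequence of continuous processes, and let $g(t,\omega,w)$ be bounded, measurable and continuous in the path $w$. Then
\begin{equation}\label{avg}
\sup_t\Big|\int_0^t(\chi_j-\theta)g(s,Z^j)\,ds\Big|\longrightarrow0\quad\text{in }L^2(\PP).
\end{equation}
Indeed, fix $\omega$ and a compact set $\mathcal K$ of paths. The set $\{1_{[0,t]}g(\cdot,\omega,w):t\le T,\ w\in\mathcal K\}$ is compact in $L^2(0,T)$, so the weak convergence is uniform on it. Tightness and boundedness give \eqref{avg}.

Next, suppose that $(Y,Z^j)\Rightarrow(Y,Z)$ in law and that $\sup_j\E(Z^{j*})^4<\infty$. Let $\Psi(Y,w)$ be measurable, continuous in $w$, and bounded by an integrable variable plus $C|w|^2$. Then
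\begin{equation}\label{tr}
\E\Psi(Y,Z^j)\longrightarrow\E\Psi(Y,Z).
\end{equation}
This is a standard fact on stable convergence \cite{JM}. To see it, reduce to bounded $\Psi$ by uniform integrability, and choose a compact $\mathcal K$ carrying most of the mass of $Z$ and of every $Z^j$. By Lusin's theorem, $Y\mapsto\Psi(Y,\cdot)\in C(\mathcal K)$ is continuous on a compact set of probability close to one. Extend $\Psi$ from the product of these two compact sets by Tietze's theorem, and use convergence in law.

\emph{Step 2: the noise.} Let $(x^j,\by^j,\bz^j)$ correspond to $u^j$, and put
\[
B^j=\int_0^\cdot M^{[\chi_j]}(t,x^j(t))\,dB .
\]
The last $d_2$ components of $B^j$ are $Y$. The pairs $(x^j,B^j)$ have bounded moments and are tight by Kolmogorov's criterion. By \eqref{alg},
\begin{gather}
\langle B^j\rangle_t=tI+\int_0^t(\chi_j-\theta)\big(M^{[1]}M^{[1]\top}-M^{[0]}M^{[0]\top}\big)(s,x^j)\,ds,\notag\\
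dx^j=\beta(t,x^j)\,dt+\Sigma(t,x^j)\,dB^j+(\chi_j-\theta)(\beta^{[1]}-\beta^{[0]})(t,x^j)\,dt.\label{xj}
\end{gather}
Hence $B^j\Rightarrow B$ by \eqref{avg} and Lemma \ref{clt}.

\emph{Step 3: the forward equation.} Call a functional
\[
X(t,w)=X_0+\int_0^t\alpha(s,w)\,ds+\int_0^t\zeta(s,w)\,dw(s)
\]
\emph{elementary} if, on each interval $(t_i,t_{i+1}]$ of a finite partition, $\alpha$ and $\zeta$ are constant in time and are bounded continuous functions of $w|_{[0,t_i]}$. Such an $X$ is continuous on path space and has linear growth. The integrands $\alpha(\cdot,B)$ and $\zeta(\cdot,B)$ are dense among progressive processes in $L^2(dt\otimes\PP)$.

Let $\mu>0$. Approximating the drift and diffusion of $x^\theta$, choose an elementary $X$ with $X_0=x_0$, $\E((X(B)-x^\theta)^*)^2\le\mu$ and $\E\Psi(Y,B)\le\mu$, where
\[
\Psi(Y,w)=\int_0^T\big(|\alpha(t,w)-\beta(t,X(t,w))|^2+|\zeta(t,w)-\Sigma(t,X(t,w))|^2\big)dt .
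\]
Subtract the equation of $X(B^j)$ from \eqref{xj}. Since $d\langle B^j\rangle/dt$ is bounded, the inequalities of Doob and Gronwall, with \eqref{avg} and \eqref{tr}, give
$\limsup_j\E((x^j-X(B^j))^*)^2\le C\mu$.
Also $(X(B^j),B^j)\Rightarrow(X(B),B)$. Letting $\mu\downarrow0$, we get $(x^j,B^j)\Rightarrow(x^\theta,B)$.

\emph{Step 4: the backward equation.} Recall that $F$ is uniformly Lipschitz in $(\by,\bz)$. Approximating the drift and the integrand of $\by^\theta$, choose a new elementary $X$ with $X_0=\by^\theta(0)$ and $\E\Psi(Y,x^\theta,B)\le\mu$, where now
\[
\Psi(Y,x,w)=\int_0^T\big|\alpha(t,w)-F(t,x(t),X(t,w),\zeta(t,w))\big|^2dt+|X(T,w)-\psi(x(T))|^2 .
\]
Evaluate $X,\alpha,\zeta$ at $B^j$, and put
\[
N^j=\int_0^\cdot(\chi_j-\theta)(F^{[1]}-F^{[0]})(s,x^j,X,\zeta)\,ds,\qquad
\hat\by=X+N^j,\qquad \hat\bz=\zeta M^{[\chi_j]}(t,x^j).
\]
Since $\zeta$ is bounded, \eqref{avg} gives $N^{j*}\to0$ in $L^2$. The identity $F^{[\chi_j]}-F=(\chi_j-\theta)(F^{[1]}-F^{[0]})$ shows that
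\[
d\hat\by=\big(\tilde F(t,x^j,\hat\by,\hat\bz,u^j)+e^j\big)dt+\hat\bz\,dB,\qquad
|e^j|\le|\alpha-F(t,x^j,X,\zeta)|+C|N^j| .
\]
Apply Lemma \ref{bsde} to $\by^j-\hat\by$. With $C$ independent of $\mu$ and $j$,
\[
|\by^j(0)-\by^\theta(0)|^2\le C\,\E\Psi(Y,x^j,B^j)+C\,\E(N^{j*})^2 .
\]
By Step 3 and \eqref{tr}, the upper limit is at most $C\mu$. Thus $\by^j(0)\to\by^\theta(0)$, which proves the lemma.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let Assumption \ref{A1} hold. There is a constant $C$ such that the following holds for every $\eps\ge0$ and every $\eps$-optimal control $u$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{A3}, for an arbitrary control domain,
\[
\Big(\E^u\int_0^TG(t)^{4/3}dt\Big)^{3/4}\le C\eps^{1/2}.
\]
In particular, $\E^u\int_0^T\Delta(t,v(t))\,dt\ge-C\eps^{1/2}$ for every $v\in\A$.
\item[(b)] Under Assumption \ref{A2}, the same bounds hold for $G^{\rm loc}$ and $\Delta^{\rm loc}$. In particular, \eqref{old} holds.
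\end{enumerate}
In each case, for $\eps>0$ and $1\le a\le2$, the $L^a(dt\otimes\PP^u)$ norm of the gap is at most $C\eps^{\min\{1/2,\,2/a-1\}}$.
\end{theorem}

\begin{proof}
Fix $v\in\A$. In case (a) use the variation \eqref{rel}. By Lemmas \ref{der} and \ref{chat}, $D=\Delta(\cdot,v)$ and $J^\theta\ge V$ for every $\G$-progressive $\theta$ with values in $[0,\frac12]$.

In case (b) use $\tilde b,\sigma,\tilde F$ evaluated at the control $u+\theta(v-u)$. This is a variation with $\Lambda=1+|\bz|$, and $J^\theta=J(u+\theta(v-u))\ge V$. Formula \eqref{H0} holds for all $\theta$ with this control inserted, so $D=\Delta^{\rm loc}(\cdot,v)$.

In both cases put $g=(\E^u[-D\mid\G_t])^+$ and $\mathcal I=\E^u\int_0^Tg^{4/3}dt$. Then $\|g\|_2\le C$. For $\lambda\ge0$ choose
\[
\theta=\min\{\tfrac12,\ \lambda g^{1/3}\}.
\]
Since $J^\theta\ge J(u)-\eps$, Lemma \ref{exp} gives
\[
\E^u\int_0^T\theta g\,dt\le\eps+C\|\theta\|_4^2\le\eps+C\lambda^2\mathcal I^{1/2}.
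\]
Moreover $\theta g\ge\lambda g^{4/3}-4\lambda^3g^2$, because the right side is negative where $\lambda g^{1/3}>\frac12$. Hence
\[
\lambda\mathcal I\le\eps+C\lambda^2\mathcal I^{1/2}+C\lambda^3 .
\]
Take $\lambda=c\,\mathcal I^{1/2}$, with $c>0$ so small that $Cc+Cc^2\le\frac12$. Then $\frac c2\mathcal I^{3/2}\le\eps$, that is, $\|g\|_{4/3}\le C\eps^{1/2}$.

Admissible controls can be pasted along $\G$-progressive sets. So the family defining the gap is directed upward, and it contains zero. The gap is therefore an increasing limit of functions $g$ as above. By monotone convergence, its $L^{4/3}$ norm is at most $C\eps^{1/2}$ and its $L^2$ norm is at most $C$. H\"older's inequality for $a\le4/3$, and interpolation for $a\ge4/3$, give the remaining assertions.
\end{proof}

\begin{rmk}\label{peng}
In addition to Assumption \ref{A3}, suppose that $h,f,\gamma$ vanish, that $l$ does not depend on $(y,z)$, and that the data are $C^2$ in $x$. Then $k=0$. Let $(P,Q)$ solve the second-order adjoint equation of \cite{Peng}, with summation over the columns $\sigma^i$ of $\sigma$:
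\[
dP=-\big(b_x^\top P+Pb_x+\sigma_x^{i\top}P\sigma_x^i+\sigma_x^{i\top}Q^i+Q^i\sigma_x^i+H_{xx}\big)dt+Q^idB^i,\qquad P(T)=\Phi_{xx}.
\]
We claim that $q_1=P\sigma_1$. Then \eqref{Delta} is Peng's expression $H(v)-H(u)+\frac12\operatorname{tr}(\delta\sigma^\top P\,\delta\sigma)$, where $\delta\sigma=\sigma(v)-\sigma(u)$.

The claim is a version of the representation of martingale integrands in \cite{EPQ}. Replace $dW$ by $dW+\lambda\alpha\,dt$ in the equations for $x$ and $p$, with $\alpha$ bounded and progressive. As in Lemma \ref{inv}, $p(0)$ does not change. The derivatives $\dot x,\dot p$ at $\lambda=0$ exist and solve the linearized equations, by the $L^a$ estimates and dominated convergence. By It\^o's formula, $e=\dot p-P\dot x$ satisfies, for some $\zeta$,
\[
de=\big(-b_x^\top e-\sigma_x^{i\top}\zeta^i+(q_1-P\sigma_1)\alpha\big)dt+\zeta^idB^i,\qquad e(0)=e(T)=0.
\]
Let $d\Upsilon=b_x\Upsilon dt+\sigma_x^i\Upsilon dB^i$ and $\Upsilon(0)=I$. It\^o's formula for $\Upsilon^\top e$ gives $\E\int_0^T\Upsilon^\top(q_1-P\sigma_1)\alpha\,dt=0$. Since $\alpha$ is arbitrary and $\Upsilon$ is invertible, the claim follows.
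\end{rmk}

Next we show that the exponents are optimal. In the rest of this section $\G=\F^Y$, $x_0=0$, $h=0$ and $f=0$.

\begin{theorem}\label{sharp}
For each $a\in[1,2]$ there is a system with deterministic data, smooth in $(x,y,z,u)$ and satisfying Assumptions \ref{A1}--\ref{A3}, with the following property. For some $c>0$ and all small $\eps>0$, there is an $\eps$-optimal control for which
\[
\min\{\|G\|_a,\|G^{\rm loc}\|_a\}\ge c\,\eps^{\min\{1/2,\,2/a-1\}}.
\]
\end{theorem}

\begin{proof}
Take $U=[-1,1]$ and $d_1=d_2=m=1$.

For $a\le4/3$, let $T=1$, $dx=u\,dt+dW$, $\phi(x)=x$, $l=\Phi=0$ and $\gamma(y)=1-\cos y$. Then $J(u)=1-\cos(\E\int_0^1u\,dt)$ and $V=0$. The control $u=\sqrt\eps$ is $\eps$-optimal. Here $\kappa=0$, $p=\sin\sqrt\eps$ and $q=0$. Both gaps equal $(1+\sqrt\eps)\sin\sqrt\eps$.

For $a>4/3$, let $T=2$, $\gamma=0$, $x=(x',x'')$ and
\begin{gather*}
dx'=dW+1_{[0,1]}u\,dY,\qquad dx''=\tfrac\pi21_{(1,2]}u\,dt,\\
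\phi=\sin x'',\qquad \Phi=\sin x'\sin x'',\qquad l=1_{[0,1]}\Big(\sqrt{1+z_2^2}-1+2u^2\Big).
\end{gather*}
Here $\kappa=(0,(v-u)1_{[0,1]})$. For every control, $y(2)$ is $\F_2^Y$-measurable, so $z_1=0$. With $N=\int_0^1u\,dY$ we have $\E\Phi=e^{-1}\E[y(2)\sin N]$. Use $|\sin N-N|\le N^2$ and
$\sqrt{1+z_2^2}\ge|uz_2|+\sqrt{1-u^2}\ge|uz_2|+1-u^2$.
This gives
\[
|\E\Phi|\le\E\int_0^1(|uz_2|+u^2)\,dt\le\E\int_0^1l\,dt .
\]
Hence $V\ge0$.

Put $\tau=\eps^2$. Take $u=0$ on $[0,1]$ and $u=1_{\{Y(\tau)>0\}}$ on $(1,2]$. Then $y(2)=1_{\{Y(\tau)>0\}}$, the process $z_2$ vanishes after $\tau$, and $\|z_2\|_2=\frac12$. By Brownian scaling, $\|z_2\|_a=c_a\tau^{1/a-1/2}$ with $0<c_a<\infty$. Since $\E\Phi=0$, we have $J(u)\le\|z_2\|_1\le\eps/2$. So $u$ is $\eps$-optimal.

The first component of $p$ is $\E[y(2)\cos W(2)\mid\F_t]=e^{-(2-t)/2}y(t)\cos W(t)$. Given $\F_t^Y$, its integrands against $W$ and $Y$ have means $0$ and $e^{-1}z_2$. For $t\le1$ it follows that
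\[
\E[\Delta^{\rm loc}(t,v)\mid\G_t]=e^{-1}z_2v,\qquad \E[\Delta(t,v)\mid\G_t]=e^{-1}z_2v+2v^2 .
\]
Both gaps are at least $e^{-1}|z_2|-2$ on $[0,\tau]$. For small $\eps$, their norms are at least $e^{-1}c_a\tau^{1/a-1/2}-2\tau^{1/a}\ge c\,\eps^{2/a-1}$.
\end{proof}

Finally we turn to the range condition. When it fails, $\Delta$ is not defined. We therefore state the result directly in terms of spike variations, so that it does not depend on a choice of Hamiltonian.

\begin{theorem}\label{nec}
Let $d_2\ge1$ and let $\sigma:U\to\R^{n\times d}$ be bounded and Borel. Suppose that, for some $u_0,u_1\in U$, the range of $\sigma(u_1)-\sigma(u_0)$ is not contained in that of $\sigma_1(u_0)$. Then there are a system with forward state in $\R^{n+2}$ and diffusion coefficient $\binom\sigma0$, and a constant $c>0$, with the following properties.
\begin{enumerate}
\item[(i)] The data satisfy Assumption \ref{A1}, depend on $\omega$ only through $Y$, and have bounded derivatives of all orders in $(x,y,z)$. If $U$ is bounded and convex and $\sigma$ is regular in $u$, then Assumption \ref{A2} also holds.
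\item[(ii)] For each $\eps\in(0,1)$ there is an $\eps$-optimal control $u^\eps$ such that
\begin{equation}\label{spike}
J(u^{\eps,\mathcal E})-J(u^\eps)=-c\int_{\mathcal E}(1-t)^2dt+o(|\mathcal E|).
\end{equation}
Here $u^{\eps,\mathcal E}$ equals $u_1$ on the Borel set $\mathcal E\subset[0,1]$ and $u^\eps$ elsewhere. For fixed $\eps$, the remainder is uniform in $\mathcal E$ as $|\mathcal E|\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $e\in\R^n$ with $e^\top\sigma_1(u_0)=0$ and $c_0=|e^\top(\sigma(u_1)-\sigma(u_0))|^2>0$. Choose a bounded Borel function $\vartheta$ on $U$ with $\vartheta(u_i)=i$, affine if $U$ is bounded. Let $T=3$ and $X=e^\top(x-\sigma_2(u_0)Y)$, and set
\[
dx=\sigma(u)\,dB,\qquad dx'=1_{[0,1]}\sin X\,dt,\qquad dx''=\tfrac\pi21_{(2,3]}\vartheta(u)\,dt .
\]
Take $m=2$, and denote the rows of $z$ by $z',z''$. With $g(\zeta)=|\zeta|^2/(1+|\zeta|^2)$, put
\[
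\phi=(\sin x'',\ \sin x'\sin x'')^\top,\qquad l=1_{(1,2]}\big(g(z')-g(z'')\big),\qquad \Phi=\gamma=0 .
\]
Then (i) holds. For every control, $x'$ is constant after time $1$, so $z''=z'\sin x'(1)$ on $(1,3]$. Hence $l\ge0$ along every trajectory, and $V\ge0$.

Let $u^\eps=u_0$ on $[0,2]$. On $(2,3]$ let $u^\eps=u_1$ if the first coordinate of $Y(1+\eps)-Y(1)$ is positive, and $u^\eps=u_0$ otherwise. Then $\sin x''(3)$ is the indicator of this event. So $z'$ is supported in $[1,1+\eps]$, is independent of $\F_1$, and satisfies $\E\int|z'|^2dt=\frac14$. Thus $J(u^\eps)\le\eps$, and $u^\eps$ is $\eps$-optimal. Under $u^\eps$ we have $x'=0$.

Passing to $u^{\eps,\mathcal E}$ does not change $z'$. Therefore
\[
J(u^{\eps,\mathcal E})-J(u^\eps)=-\E\,\mathcal V(x'(1)),\qquad \mathcal V(s)=\E\int_1^2g(z'\sin s)\,dt .
\]
We have $0\le\mathcal V(s)\le s^2/4$, and $\mathcal V(s)/s^2\to1/4$ as $s\to0$ by dominated convergence. So for each $\mu>0$ there is $C_{\mu,\eps}$ with
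\begin{equation}\label{Vs}
|\mathcal V(s)-s^2/4|\le\mu s^2+C_{\mu,\eps}s^4 .
\end{equation}
On $[0,1]$ we have $dX=1_{\mathcal E}\,e^\top(\sigma(u_1)-\sigma(u_0))\,dB$. Hence $\int_0^1X\,dt$ is centered Gaussian with variance $c_0\int_{\mathcal E}(1-t)^2dt$. It differs from $x'(1)$ by at most $\sup_{t\le1}|X(t)|^3$, which is $O(|\mathcal E|^{3/2})$ in $L^4$. Consequently
\[
\E x'(1)^2=c_0\int_{\mathcal E}(1-t)^2dt+O(|\mathcal E|^2),\qquad \E x'(1)^4=O(|\mathcal E|^2).
\]
Together with \eqref{Vs}, this proves \eqref{spike} with $c=c_0/4$.
\end{proof}

\begin{rmk}\label{dich}
For constant $\theta$ and the controls $u^j$ of Lemma \ref{chat}, consider the first-order cost of switching from $u$ to $v$:
\[
\lim_{\theta\downarrow0}\ \theta^{-1}\limsup_{j\to\infty}\big(J(u^j)-J(u)\big).
\]
Under Assumption \ref{A3} it equals $\E^u\int_0^T\Delta(t,v(t))\,dt$, and it is at least $-C\eps^{1/2}$ when $u$ is $\eps$-optimal. In Theorem \ref{nec}, with $u=u^\eps$ and $v=u^{\eps,[0,1]}$, it equals $-c/3$ for every $\eps$.

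Suppose that $U$ is finite and $\sigma$ depends only on the control. Then \eqref{range} is exactly the negation of the hypothesis of Theorem \ref{nec}. In this class, \eqref{range} is therefore necessary and sufficient for the error to tend to zero for all choices of the remaining $\F^Y$-adapted data satisfying Assumption \ref{A1}, with additional noise-free coordinates allowed.
\end{rmk}

\section{Conclusion}

Under Assumptions \ref{A1} and \ref{A3}, every $\eps$-optimal control satisfies a global near-minimum condition of order $\eps^{1/2}$, for an arbitrary control domain and with first-order adjoint processes only. Without the range condition the global error may stay bounded away from zero. The local condition for convex domains needs no range condition. Both estimates hold in $L^{4/3}$, and both the order and the integrability exponent are optimal. We have not addressed the sufficient condition of \cite{MST}.

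\end{document}
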